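# Maximality of Sums via Uniform Boundedness

Claude

*Autonomous unpublished manuscript*

Hilbert's notebooks record a twenty-fourth problem, left out of his Paris list, which asks for criteria for the simplicity of proofs.¹ One modest criterion is how little a proof takes for granted.

We prove that the sum of two maximal monotone operators on a reflexive Banach space is maximal monotone when the difference of the convex hulls of their domains is absorbing. The proof applies the uniform boundedness principle once and then separates a convex set from an open convex set. It needs no Fenchel duality theorem, minimax theorem, renorming or passage to a limit.

*Keywords:* Monotone operators, sum theorem, uniform boundedness, separation, composition theorem

¹See R. Thiele, *Hilbert's twenty-fourth problem*, Amer. Math. Monthly 110 (2003) 1–24.

## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$. For $D\subset X$, the statement $0\in\operatorname{core}D$ means that $\bigcup_{\lambda>0}\lambda D=X$. We identify an operator $T\colon X\to2^{X^*}$ with its graph and put $\operatorname{dom}T:=\{x: T(x)\ne\emptyset\}$. Sums of operators are taken pointwise. A pair $(w,w^*)$ is *monotonically related* to $T$ if
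$$\langle x-w,x^*-w^*\rangle\ge0\qquad\text{for all }(x,x^*)\in T.$$
The operator is *monotone* if each of its pairs is monotonically related to it, and *maximal monotone* if, in addition, no other pair is. Both properties pass to the *translates*
$$T_{w,w^*}(x):=T(x+w)-w^*.$$

The *subdifferential* $\partial f(x)$ of a proper convex function $f\colon X\to(-\infty,+\infty]$ consists of those $x^*$ for which $f(y)\ge f(x)+\langle y-x,x^*\rangle$ for all $y$. The *duality map* is $J(x):=\{x^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$. Since $|\langle u,u^*\rangle|\le\|u\|\,\|u^*\|$, we have
$$\tfrac12\|u\|^2+\tfrac12\|u^*\|^2+\langle u,u^*\rangle\ge0,\quad\text{with equality if and only if }-u^*\in J(u).\tag{1}$$

We aim to prove Rockafellar's sum theorem for reflexive spaces [11], in the stronger form given by Borwein [4, Theorem 4.2 and Corollary 4.4], from first principles of linear functional analysis. Section 2 collects the standard facts required. Section 3 contains the proof and compares it with earlier ones. Section 4 adapts it to compositions and to a relative form of the domain condition.

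## 2. Preliminaries in General Banach Space

### 2.1. Linear Tools

We use the *uniform boundedness principle* in the following form: a set of continuous linear functionals on a Banach space that is bounded above at each point is bounded in norm. We also use the separation of a convex set from a disjoint open convex set, restated as follows.

**Lemma 2.1 (Separation).** *Let $Z$ be a normed space, let $g\colon Z\to\mathbb R$ be continuous and convex, and let $K\subset Z\times\mathbb R$ be a nonempty convex set on which $t+g(z)\ge0$. Then there is a continuous affine function $\alpha$ with $\alpha\ge-g$ on $Z$ and $t\ge\alpha(z)$ for all $(z,t)\in K$.*

**Proof.** A closed hyperplane separates $K$ from the open convex set $\{(z,t):t<-g(z)\}$. This open set contains a downward half-line over every point of $Z$. Hence the hyperplane is not vertical and the open set lies below it. Let $\alpha$ be the function whose graph is the hyperplane. $\square$

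### 2.2. Two Remarks on Maximality

For an operator $T$, put
$$m_T(u,u^*):=\inf_{(x,x^*)\in T}\langle x-u,x^*-u^*\rangle .$$

**Lemma 2.2 (Fitzpatrick, [7]).** *If $T$ is maximal monotone, then $m_T(u,u^*)\le0$ for all $(u,u^*)$, and equality implies $u^*\in T(u)$.*

**Proof.** If $m_T(u,u^*)\ge0$, then $(u,u^*)\in T$ by maximality. Taking $(x,x^*)=(u,u^*)$ then shows that the infimum is $0$. $\square$

**Lemma 2.3 (Minty's argument, [8, 4]).** *Let $T$ be monotone, and suppose that $0\in\operatorname{range}(T_{w,w^*}+J)$ for all $(w,w^*)\in X\times X^*$. Then $T+J$ is surjective and $T$ is maximal monotone.*

**Proof.** Taking $w=0$ gives surjectivity. Let $(w,w^*)$ be monotonically related to $T$, and choose $(u,u^*)$ with $(w+u,w^*+u^*)\in T$ and $-u^*\in J(u)$. Then $0\le\langle u,u^*\rangle=-\|u\|^2=-\|u^*\|^2$. So $(u,u^*)=(0,0)$ and $(w,w^*)\in T$. $\square$

## 3. Sums in Reflexive Banach Space

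Rockafellar [11] proved the next result when one domain meets the interior of the other. For the version below see [12, 15] and [4, Corollary 4.4].

**Theorem 3.1 (Sum theorem).** *Let $A$ and $B$ be maximal monotone on a reflexive Banach space $X$, and suppose that*
$$0\in\operatorname{core}(\operatorname{conv}\operatorname{dom}B-\operatorname{conv}\operatorname{dom}A).\tag{2}$$
*Then $A+B+J$ is surjective and $A+B$ is maximal monotone.*

**Proof.** The operator $A+B$ is monotone, and the hypotheses persist when $A,B$ are replaced by $A_{w,w^*},B_{w,0}$. By Lemma 2.3 it is enough to show that $0\in\operatorname{range}(A+B+J)$.

*Step 1: Convexify.* Let $C$ be the convex hull of the points
$$c=(x,x^*,y,y^*,t):=\big(a,\ a^*+b^*,\ b-a,\ b^*,\ \langle a,a^*\rangle+\langle b,b^*\rangle\big),\tag{3}$$
where $(a,a^*)\in A$ and $(b,b^*)\in B$. For all $c,c_1\in C$,
$$t+t_1-\langle x,x_1^*\rangle-\langle x_1,x^*\rangle-\langle y,y_1^*\rangle-\langle y_1,y^*\rangle\ge0.\tag{4}$$
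Indeed, the left side is affine in each of $c$ and $c_1$, and at points of the form (3) it equals $\langle a-a_1,a^*-a_1^*\rangle+\langle b-b_1,b^*-b_1^*\rangle\ge0$.

*Step 2: Bound.* Put $E(c):=t+\frac12(\|x\|^2+\|x^*\|^2+\|y\|^2)$. We claim that for some $M\ge0$,
$$E(c)+M\|y\|\ge0\qquad\text{for all }c\in C.\tag{5}$$
Only the set $S:=\{c\in C:E(c)<0\}$ needs attention. For $c\in S$ and $c_1\in C$, we apply (1) to the first three pairings in (4) and discard $E(c)<0$, obtaining
$$\langle y_1,y^*\rangle\le t_1+\tfrac12\big(\|x_1\|^2+\|x_1^*\|^2+\|y_1^*\|^2\big).$$
The right side does not depend on $c$. As $c_1$ runs through $C$, the coordinate $y_1$ runs through $\operatorname{conv}\operatorname{dom}B-\operatorname{conv}\operatorname{dom}A$, whose positive multiples cover $X$ by (2). Uniform boundedness therefore gives $M\ge0$ with $\|y^*\|\le M$ for all $c\in S$.

Now (4) with $c_1=c$ reads $t\ge\langle x,x^*\rangle+\langle y,y^*\rangle$. By (1), it follows that $E(c)\ge\langle y,y^*\rangle\ge-M\|y\|$ on $S$. This proves (5).

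*Step 3: Separate.* By (5), Lemma 2.1 applies on $Z:=X\times X^*\times X$ to
$$g(x,x^*,y):=\tfrac12(\|x\|^2+\|x^*\|^2+\|y\|^2)+M\|y\|,\qquad K:=\{(x,x^*,y,t):c\in C\}.$$
Since $X$ is reflexive, the resulting affine function has the form
$$\alpha(x,x^*,y)=\langle x,u^*\rangle+\langle u,x^*\rangle+\langle y,v^*\rangle+\gamma$$
with $u\in X$, $u^*,v^*\in X^*$ and $\gamma\in\mathbb R$. The inequality $\alpha\ge-g$ at $y=0$ gives
$$\gamma\ge\sup_{x,x^*}\big\{-\langle x,u^*\rangle-\tfrac12\|x\|^2-\langle u,x^*\rangle-\tfrac12\|x^*\|^2\big\}=\tfrac12\|u^*\|^2+\tfrac12\|u\|^2 .$$
The inequality $t\ge\alpha(x,x^*,y)$ at the points (3) rearranges to
$$\langle a-u,\,a^*-(u^*-v^*)\rangle+\langle b-u,\,b^*-v^*\rangle\ge\gamma+\langle u,u^*\rangle .$$
Take the infimum over $A$ and $B$. With Lemma 2.2 on the left and (1) on the right, we get
$$0\ge m_A(u,u^*-v^*)+m_B(u,v^*)\ge\tfrac12\|u\|^2+\tfrac12\|u^*\|^2+\langle u,u^*\rangle\ge0.\tag{6}$$
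Equality holds throughout, and both infima vanish because each is nonpositive. Thus $u^*-v^*\in A(u)$, $v^*\in B(u)$ and $-u^*\in J(u)$. Adding these gives $0\in(A+B+J)(u)$. $\square$

### 3.1. Subdifferentials

To take a subdifferential as a summand we need its maximality. For completeness we include the classical argument, which goes back to Moreau [9] in Hilbert space.

**Proposition 3.2.** *If $f$ is proper, convex and lower semicontinuous on a reflexive Banach space, then $\partial f$ is maximal monotone.*

**Proof.** Adding two subgradient inequalities gives monotonicity. Each translate $(\partial f)_{w,w^*}$ is the subdifferential of $f(\cdot+w)-w^*$, so by Lemma 2.3 it suffices to show that $0\in\operatorname{range}(\partial f+J)$.

Since $f$ has a continuous affine minorant, the sublevel sets of $f+\frac12\|\cdot\|^2$ are bounded. They are also closed and convex, hence weakly compact. So this function attains a finite minimum $\mu$ at some $u$. Lemma 2.1, with $K$ the epigraph of $f-\mu$, gives $u^*$ and $\gamma$ such that
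$$f(x)-\mu\ge\langle x,u^*\rangle+\gamma\ge-\tfrac12\|x\|^2\qquad\text{for all }x.$$
Both inequalities are equalities at $x=u$. The first therefore shows that $u^*\in\partial f(u)$. The second shows that $\frac12\|u^*\|^2\le\gamma=-\langle u,u^*\rangle-\frac12\|u\|^2$, so $-u^*\in J(u)$ by (1). $\square$

We now have all three assertions of Borwein's central theorem.

**Corollary 3.3 ([4, Theorem 4.2]).** *Let $X$ be reflexive, let $T$ be maximal monotone on $X$, and let $f\colon X\to(-\infty,+\infty]$ be convex and lower semicontinuous, with*
$$0\in\operatorname{core}(\operatorname{conv}\operatorname{dom}T-\operatorname{conv}\operatorname{dom}\partial f).$$
*Then $\partial f+T+J$ is surjective, and both $\partial f+T$ and $\partial f$ are maximal monotone.*

**Proof.** Here $f$ is proper, as $\operatorname{dom}\partial f$ is nonempty. Apply Proposition 3.2, and then Theorem 3.1 with $A=\partial f$ and $B=T$. $\square$

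### 3.2. Comparison with Earlier Proofs

Rockafellar's proof [11] depends on renorming and on existence theorems derived from Brouwer's theorem. Simons [12, 13] replaced these by a minimax theorem and a generalization of the uniform boundedness theorem developed for the purpose. His argument is the nearest to ours in strategy.

The later short proofs, among them [10, 15, 18, 4, 1], apply convex duality to the Fitzpatrick function
$$\mathcal F_T(x,x^*):=\langle x,x^*\rangle-m_T(x,x^*)$$
or to its relatives. Under (2), they need a duality theorem for two convex functions that may both be nowhere continuous. Examples are the Attouch–Brezis theorem [2], its bivariate form [15], and the sandwich theorem under a core condition [4, Theorem 2.4]. Much of the work lies inside such a theorem. Its proof must establish continuity of a value function not known to be lower semicontinuous, so Baire's theorem has to be followed by an open mapping or compactness argument. Voisei's more recent proof [16] assumes Rockafellar's interior condition, and it quotes both the representability of the sum and a maximality criterion for representable operators.

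In our proof, Step 2 replaces that whole layer. Each point of $C$ comes with its own linear functional $y^*$, and monotonicity bounds these functionals pointwise on $S$. The linear uniform boundedness principle is then enough to give (5). After that only the continuous function $g$ is involved, and ordinary separation applies. The same separation produces the solution $u$ and the splitting of $u^*$ between $A(u)$ and $B(u)$. No surjectivity theorem for a single operator is needed beforehand, and no reduction to a sum with a normal cone.

Several ingredients are borrowed. The convexified graph is due to Simons [12] and Penot [10], and the analogue of (4) for one operator appears in the proof of [4, Proposition 2.7]. Bounding the dual variable of one summand is the theme of the proofs by Yosida approximation [6, 3]. There the bound concerns approximate solutions, can likewise be obtained from uniform boundedness, and is followed by a passage to the limit. The closing chain (6) follows the pattern of [14, 4]. Our contribution is the direct derivation of (5) from (4), and its use in place of a duality theorem.

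## 4. A Further Application

The argument also handles compositions, with no reflexivity required of the second space. For a maximal monotone $T$, let
$$D_T:=\{x:\mathcal F_T(x,x^*)<+\infty\text{ for some }x^*\}.$$
This set contains $\operatorname{dom}T$, and it is convex because $\mathcal F_T$ is a supremum of affine functions. Conditions of the following kind were used for sums by Simons and Zălinescu [15].

**Theorem 4.1.** *Let $X$ be a reflexive Banach space, $Y$ a Banach space, and $L\colon X\to Y$ bounded and linear. Let $A$ and $B$ be maximal monotone on $X$ and $Y$ respectively. Suppose that some closed subspace $W$ of $Y$ satisfies*
$$\operatorname{dom}B-L(\operatorname{dom}A)\subset W\subset\bigcup_{\lambda>0}\lambda\big(D_B-L(D_A)\big).\tag{7}$$
*Then $A+L^*BL+J$ is surjective and $A+L^*BL$ is maximal monotone.*

**Proof.** The operator $A+L^*BL$ is monotone, and (7) is unchanged when $A,B$ are replaced by $A_{w,w^*},B_{Lw,0}$. So again it suffices to find a zero of $A+L^*BL+J$.

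In Step 1, replace (3) by
$$\big(a,\ a^*+L^*b^*,\ b-La,\ b^*,\ \langle a,a^*\rangle+\langle b,b^*\rangle\big).$$
The same computation gives (4) on $C\times C$. Inequality (4) also holds for $c\in C$ and any point
$$c_1=\big(a_1,\ a_1^*+L^*b_1^*,\ b_1-La_1,\ b_1^*,\ \mathcal F_A(a_1,a_1^*)+\mathcal F_B(b_1,b_1^*)\big)$$
with finite last coordinate. Indeed, when $c$ is one of the points generating $C$, the left side of (4) is
$$\big[\langle a-a_1,a^*-a_1^*\rangle-m_A(a_1,a_1^*)\big]+\big[\langle b-b_1,b^*-b_1^*\rangle-m_B(b_1,b_1^*)\big]\ge0.$$

The estimate in Step 2 now bounds the functionals $y^*$, for $c\in S$, from above at each point of $D_B-L(D_A)$, and hence at each point of $W$. Their restrictions to $W$ are therefore bounded in norm. Since $y\in W$ for every $c\in C$, inequality (5) follows as before.

Step 3, with $Z=X\times X^*\times Y$ and $v^*\in Y^*$, yields (6) with $m_A(u,u^*-L^*v^*)+m_B(Lu,v^*)$ as the sum of infima. Hence $u^*-L^*v^*\in A(u)$, $v^*\in B(Lu)$ and $-u^*\in J(u)$, so $u$ is the required zero. $\square$

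Taking $A\equiv0$ and $W=Y$ recovers [4, Theorem 5.5]: for reflexive $X$, the operator $L^*BL$ is maximal monotone when $0\in\operatorname{core}(\operatorname{range}L+\operatorname{conv}\operatorname{dom}B)$. Taking $L$ to be the identity shows that in Theorem 3.1 it suffices for the cone generated by $\operatorname{conv}\operatorname{dom}B-\operatorname{conv}\operatorname{dom}A$ to be a closed subspace.

## 5. Conclusion

In the three steps proving Theorem 3.1, each hypothesis has a single task. Monotonicity gives (4). Completeness and the core condition give (5). Reflexivity places the coefficient $u$ of the separating function in $X$ rather than $X^{**}$. Maximality closes the chain (6).

Reflexivity cannot simply be omitted. Recent preprints of Yang [17] and Boţ [5] construct maximal monotone operators on $c_0$ that satisfy even Rockafellar's interior condition and whose sum is not maximal.
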